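# The Price of Blindness in One-Bit Compressive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder for 1-bit compressive sampling is *blind* if it is told nothing about the signal, not even its sparsity. We determine how much accuracy this costs for an $m\times n$ Gaussian measurement matrix with $n\le e^{\sqrt m}$. The benchmark is an optimal oracle that is told all entries of the signal and lacks only their positions. For each $\epsilon\in(0,1/2]$ we construct one blind decoder for noiseless signs. On every fixed unit signal with $s$ nonzero entries, its root-mean-square error is at most $1+\epsilon$ times that of the oracle using $(1-\epsilon)m$ measurements, plus $C_\epsilon\min\{s,\sqrt m\}/m$. For $s\ge2$ and large $m$, the order of this additive term cannot be improved. Up to the same allowances, the decoder is Bayes optimal for every exchangeable prior and minimax optimal on every permutation-invariant class. A variant for the mean angular error tolerates random sign flips of unknown rate at most $1/4$. The results are information-theoretic: the decoders do not run in polynomial time.

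## I. Introduction

Compressive sampling recovers a structured vector $x\in\mathbb R^n$ from a short list of linear measurements $\Phi x$ [2]. A physical sensor must quantize these numbers, and the coarsest quantizer keeps only their signs. This gives the model of Boufounos and Baraniuk [3],
$$y=\operatorname{sign}(\Phi x).\tag{1}$$
Signs carry no information about length, so $x$ is taken to be a unit vector. Throughout, $n\ge2$, and the rows $\varphi_1,\dots,\varphi_m$ of $\Phi$ are independent standard Gaussian vectors, independent of $x$.

The most accurate decoders for (1) use side information. Binary iterative hard thresholding (BIHT) [4], [6] is given the sparsity of $x$. Bayesian decoders [10], [11] are given the distribution of its entries. Shen and Suter [1] argued that the sparsity is rarely available and proposed a blind model, which selects the sparsest vector consistent with $y$. In their experiments the blind method was sometimes as accurate as BIHT and sometimes less so, and they attributed the loss partly to the missing information. This raises a basic question: how much accuracy must a blind decoder give up?

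In this paper we answer the question against a very strong competitor. Let $\rho_t(x)$ be the smallest root-mean-square error attainable from $t$ measurements by an oracle that knows $x$ up to a permutation of its coordinates. This oracle knows the sparsity, the decay of the entries and their exact values. Theorem 9 gives a decoder $\hat x$, depending only on $n,m,\epsilon$, such that for $n\le e^{\sqrt m}$ and every unit vector $x$,
$$\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le(1+\epsilon)\,\rho_{\lceil(1-\epsilon)m\rceil}(x)+C_\epsilon\,\frac{\min\{\|x\|_0,\sqrt m\}}{m}.\tag{2}$$
Theorem 10 shows that the last term has the optimal order in the worst case over $s$-sparse signals, for all $s\ge2$ and large $m$. The price of blindness therefore contains no logarithmic factor. It grows linearly with $s$ until $s\approx\sqrt m$ and then stops growing, even for dense signals.

Competing with a permutation oracle is the compound decision problem of Robbins [14]. It is well understood when each coordinate is observed separately in noise [15], [16]. For generalized linear models, hierarchical Bayes procedures have been proposed as a way to imitate this oracle [17]. For estimating discrete distributions, Orlitsky and Suresh [18] proved a competitive bound whose shape, up to logarithms, is that of the last term in (2). We know of no comparable guarantee for model (1), where each observation mixes all coordinates and the likelihood is discontinuous.

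Our proofs use several established ideas. These are the averaging of Bayes predictions over sample sizes [19], localized prior mass conditions [20], first-order bounds for plug-in rules [21], and geometric histograms for monotone sequences [22]. Two further steps are specific to this problem. Good prediction of the next sign controls the posterior mean at the scale of the oracle's own error (Lemma 7). Also, an accurate oracle forces the entries of $x$ to form tight clusters, and there are few such configurations (Lemmas 5 and 6).

The paper is organized as follows. Section II reviews existing models and defines the benchmark. Section III constructs the decoder, and Section IV analyzes its error. Section V proves the matching lower bound. Section VI treats unknown priors, minimax recovery and sign flips. Section VII concludes.

## II. Models and a Benchmark for One-Bit Compressive Sampling

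We first recall the available guarantees and then define the quantity against which a blind decoder will be measured. We write $\|\cdot\|$ for the Euclidean norm, $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$, and $\sigma_s(x)$ for the Euclidean distance from $x$ to the $s$-sparse vectors. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Plan and Vershynin [5] minimize $\|z\|_1$ subject to
$$\operatorname{diag}(y)\Phi z\ge0,\qquad\|\Phi z\|_1=1.$$
The blind model of [1] minimizes $\|z\|_0$ over the same set. Normalized BIHT, given $s$, has error $\tilde O(s/m)$ on $s$-sparse signals [6]. Chen and Maleki [7] extended this to $\tilde O(s/m)+O(\sigma_s(x))$ for an arbitrary fixed signal. On the class $\|x\|_1\le\sqrt s$, the optimal uniform error is $(s/m)^{1/3}$ up to logarithms [8], [9]. These results identify orders of magnitude over signal classes. They do not say whether a decoder extracts all available information about a particular signal.

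Exact asymptotic errors are known for signals with i.i.d. entries of known distribution [10], [11]. Message passing can learn the parameters of such a distribution [12], [13]. Its benchmark is then message passing with the true parameters, which need not be Bayes optimal [11].

A *profile* is a unit vector with nonincreasing entries. Let $x^\downarrow$ be the profile obtained by sorting $x$. The rearrangement inequality gives
$$\|x^\downarrow-z^\downarrow\|\le\|x-z\|.\tag{3}$$

**Definition 1 (Oracle error).** Let $X$ be a uniformly random permutation of $x$, and let $D_t=(\varphi_i,y_i)_{i\le t}$ be generated from $X$ by (1). Set
$$\mu_t=\mathbb E[X\mid D_t],\qquad\rho_t(x)=\|X-\mu_t\|_{L^2}.$$

The quantity $\rho_t(x)$ is nonincreasing in $t$. Call a decoder *equivariant* if permuting the columns of $\Phi$ permutes its output in the same way. Such a decoder has the same risk at every permutation of $x$. Since $\mu_t$ is equivariant, $\rho_t(x)$ is also the minimax error over these permutations. In particular, $\rho_t(x)^2$ is at least the Bayes risk of any prior supported on them.

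A Gaussian hyperplane separates two unit vectors $u,v$ with probability
$$d(u,v):=\frac{\arccos\langle u,v\rangle}{\pi},\qquad\frac{\|u-v\|}{\pi}\le d(u,v)\le\frac{\|u-v\|}{2}.\tag{4}$$

Our decoder replaces exact consistency by a soft version. Let $\Psi$ be the standard normal distribution function. A unit vector $z$ with *width* $\tau>0$ assigns probability $\Psi(y\langle\varphi,z\rangle/\tau)$ to the sign $y$. This is the law of the sign produced by the unit vector $\bar z=(z,\tau)/\sqrt{1+\tau^2}\in\mathbb R^{n+1}$ when the last Gaussian coordinate is unobserved.

**Lemma 2.** *Let $x,z$ be unit vectors, $y=\operatorname{sign}\langle\varphi,x\rangle$, and $\ell=-\log\Psi(y\langle\varphi,z\rangle/\tau)$. There is an absolute constant $C_0\ge1$ such that:*

*(i) If $\|x-z\|\le\tau$, then $\mathbb E\ell\le C_0\tau$ and $\mathbb E\ell^2\le C_0\tau$. Hence a sum of $t$ independent copies of $\ell$ has $L^2$-norm at most $C(t\tau+1)$.*

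*(ii) For every $\tau>0$, $\mathbb Ee^{-\ell}\le1-\|x-z\|/4$.*

*Proof:* (i) Use polar coordinates $(R,\vartheta)$ for the projection of $\varphi$ onto a plane containing $x$ and $z$, with $\langle\varphi,x\rangle=R\cos\vartheta$. Then
$$y\langle\varphi,z\rangle\ge R(|\cos\vartheta|-\tau).$$
The event $|\cos\vartheta|\le2\tau$ has probability at most $2\tau$ and is independent of $R$. On it, $\ell\le-\log\Psi(-R)\le C(1+R^2)$.

Off this event, $y\langle\varphi,z\rangle\ge|\langle\varphi,x\rangle|/2$. Since $-\log\Psi(u)\le e^{-u^2/2}$ for $u\ge0$, we get $\ell\le\exp(-\langle\varphi,x\rangle^2/(8\tau^2))$. This bound is at most $1$ and has mean at most $2\tau$. Both moment estimates follow.

(ii) We have $\mathbb Ee^{-\ell}=1-d((x,0),\bar z)$. If $\langle x,z\rangle\ge0$, then $d((x,0),\bar z)\ge d(x,z)$, and (4) applies. Otherwise $d((x,0),\bar z)\ge1/2\ge\|x-z\|/4$. ∎

The same estimate limits the information that signs carry about a small neighborhood.

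**Lemma 3.** *Let the signal $X$ take finitely many values, all unit vectors within distance $\tau$ of a fixed unit vector $z$. Then $I(X;D_m)\le C_0m\tau$. Suppose further that $X=x_0+\sum_j\theta_ju_j$, where the $u_j$ are fixed orthogonal vectors and the $\theta_j$ are independent uniform signs. Then every decoder satisfies*
$$\mathbb E\|\hat x-X\|^2\ge\sum_j\|u_j\|^2-2C_0m\tau\max_j\|u_j\|^2.$$

*Proof:* The mutual information equals the conditional entropy $H(y\mid\Phi)$. This is at most the cross-entropy against the soft model $(z,\tau)$, which is at most $C_0m\tau$ by Lemma 2(i).

Put $\hat\theta_j=\mathbb E[\theta_j\mid D_m]$. Pinsker's inequality and independence give
$$\tfrac12\sum_j\mathbb E\hat\theta_j^2\le\sum_jI(\theta_j;D_m)\le I(\theta;D_m)\le C_0m\tau.$$
The Bayes risk is $\sum_j\|u_j\|^2(1-\mathbb E\hat\theta_j^2)$, and the claim follows. ∎

## III. A Decoder for Blind 1-Bit Compressive Sampling

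The decoder averages candidate signals according to their soft consistency with the data. The candidates are the permutations of finitely many profiles. An *atom* is a pair $A=(a,\tau)$ of a profile and a width, and it carries a weight $w_A$. We say that $A$ *covers* $x$ if $\|a-x^\downarrow\|\le\tau$.

Fix $\epsilon\in(0,1/2]$. With a small absolute constant $c_1$, put
$$\eta=c_1\epsilon^3,\quad b=\lceil\eta m\rceil,\quad\Delta=\lfloor\epsilon m/2\rfloor,\quad t_0=m-\Delta,\quad t_1=t_0-b.$$
If $m<1/\eta$, the decoder returns $0$. We therefore assume $m\ge1/\eta$, so that
$$b\le2\eta m,\qquad\Delta\ge\epsilon m/4,\qquad t_1\ge(1-\epsilon)m.\tag{5}$$

We use two families of atoms. The first consists of *sparse atoms*. For $1\le k\le n$, let $\mathcal N_k$ be a maximal $(k/m)$-separated set of $k$-sparse profiles. Each $a\in\mathcal N_k$ gives an atom with
$$\tau=3k/m,\qquad w=(\eta/34)^{2k}.$$

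**Lemma 4.** *(i) For every unit vector $x$ and every $1\le s\le n$, some atom from $\mathcal N_k$ with $k\le2(s+m\sigma_s(x))$ covers $x$.*

*(ii) For every $u\in\mathbb R^n$, the sum of $w_Ae^{-b\|a-u\|/4}$ over all sparse atoms is at most $1$.*

*Proof:* (i) Let $k$ be the least positive integer with $\sigma_k(x)\le k/m$. Then $k\le\max\{s,\lceil m\sigma_s(x)\rceil\}$. The normalized best $k$-term approximation of $x$ is within $\sqrt2\,\sigma_k(x)$ of $x$, and its profile is within $k/m$ of $\mathcal N_k$. Now use (3).

(ii) The $k$-sparse profiles lie in a subspace of dimension at most $2k$. By volume comparison, at most $(1+2\delta m/k)^{2k}$ points of $\mathcal N_k$ are within distance $\delta$ of $u$. Group the points into shells of width $8k/b$ around $u$. Since $m/b\le1/\eta$, the contribution of $\mathcal N_k$ is at most
$$\Big(\frac\eta{34}\Big)^{2k}\sum_{j\ge0}\Big(\frac{17(j+1)}\eta\Big)^{2k}e^{-2jk}\le4^{-k}\sum_{j\ge0}(j+1)e^{-j}\le3\cdot4^{-k}.$$
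Summing over $k$ completes the proof. ∎

The second family is responsible for the saturation at $s\approx\sqrt m$. Let
$$\mathcal R=\{2^jm^{-1/2}:j=0,1,\dots\}\cap(0,4).$$
For $r\in\mathcal R$, put $h=(r/(8C_0m))^{1/2}$ and divide the real line into bins $[(j-\frac12)h,(j+\frac12)h)$, $j\in\mathbb Z$. Given a profile $a$, form $\tilde a$ by replacing each entry with the median of the entries in its bin. Define the set of *clustered profiles*
$$\mathcal C_r=\{a:\|a-\tilde a\|\le r\}.$$

If a profile is not clustered, it has many nearly equal entries that even the oracle will confuse.

**Lemma 5.** *Let $r\in\mathcal R$ and $x^\downarrow\notin\mathcal C_r$. Then there is a prior on the permutations of $x$, supported within distance $2r$ of $x$, under which every decoder based on $D_m$ has mean squared error at least $r^2/4$. Consequently, every unit vector $x$ satisfies $x^\downarrow\in\mathcal C_r$ for some $r\in\mathcal R$ with*
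$$r\le m^{-1/2}+4\rho_m(x).$$

*Proof:* Put $a=x^\downarrow$. In each bin, pair the largest entry with the smallest, the second largest with the second smallest, and so on. Let $\delta_j\le h$ be the differences within the pairs. Each pair straddles the median of its bin, so
$$\|a-\tilde a\|^2\le\sum_j\delta_j^2\le2.\tag{6}$$

Suppose $a\notin\mathcal C_r$. Since $h\le r$, we can retain a subset of the pairs with $r^2\le\sum\delta_j^2\le2r^2$. Swap the two entries of each retained pair independently with probability $1/2$. The resulting signal has the form in Lemma 3, with $\|u_j\|^2=\delta_j^2/2$, and lies within $2r$ of $x$. Its Bayes risk is at least
$$r^2/2-2C_0mrh^2=r^2/4.$$
In particular, $\rho_m(x)\ge r/2$.

By (6), every profile belongs to $\mathcal C_r$ for the largest $r\in\mathcal R$. Take the smallest $r\in\mathcal R$ with $a\in\mathcal C_r$. Either $r=m^{-1/2}$, or $a\notin\mathcal C_{r/2}$ and hence $r\le4\rho_m(x)$. ∎

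**Lemma 6.** *For every $r\in\mathcal R$, the set $\mathcal C_r$ contains a $4\eta r$-net $\mathcal M_r$ with*
$$\log|\mathcal M_r|\le C\eta^{-3}(\sqrt m+\log n).$$

*Proof:* Write $B=\sqrt m+\log n$. We count the possible bin occupancies, then the medians, and finally the deviations from the medians.

Let $n_j$ be the number of entries of $a$ in bin $j$. Each such entry has magnitude at least $|j|h/2$, so $\sum_jn_jj^2\le N:=4h^{-2}$. For any $\lambda>0$, the number of nonnegative integer sequences $(n_j)_{j\ne0}$ satisfying this inequality is at most
$$e^{\lambda N}\prod_{j\ge1}(1-e^{-\lambda j^2})^{-2}\le\exp\Big(\lambda N-\frac2{\sqrt\lambda}\int_0^\infty\log(1-e^{-u^2})\,du\Big).$$
This is the classical generating-function bound for partitions into squares. The choice $\lambda=N^{-2/3}$ gives $\exp(CN^{1/3})$, and $N^{1/3}\le C\sqrt m$ because $r\ge m^{-1/2}$.

Every sequence dominated by an admissible one is admissible. Thus $\prod_{j\ne0}(1+n_j)\le\exp(CN^{1/3})$ as well. It follows that at most $Ch^{-2/3}$ bins are occupied, and that
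$$\sum_{j\in\mathbb Z}\log(1+n_j)\le CB.\tag{7}$$

Now fix the occupancies. Since $a$ is sorted, each bin corresponds to a fixed interval of indices. Round the median of each occupied bin $j$ to a grid of $n_j$ points with spacing $h/n_j$. By (7), this leaves at most $e^{CB}$ possibilities for the rounded vector $a^\circ$. Moreover,
$$\|\tilde a-a^\circ\|^2\le Ch^{4/3}\le C(r/m)^{2/3}\le Cr^2.\tag{8}$$

For the deviations we use a geometric partition, as in [22]. Split $\{1,\dots,k\}$ into the pieces $\{i:(1+\eta^2)^l\le i<(1+\eta^2)^{l+1}\}$. At most $C\eta^{-2}\log(1+k)$ of them are nonempty. Given $u_1\ge\dots\ge u_k\ge0$, let $u'$ replace each entry by the last entry of its piece. We claim that
$$\|u-u'\|^2\le\sum_i\big(u_i^2-(u_i')^2\big)\le\eta^2\|u\|^2.\tag{9}$$
The first inequality holds because $0\le u_i'\le u_i$. The second is linear in $(u_i^2)$, so it suffices to check it when $(u_i^2)$ is the indicator of $\{1,\dots,q\}$. There is a loss only if $q$ and $q+1$ lie in the same piece. If that piece starts at $i_0$, the loss is $q+1-i_0<\eta^2i_0\le\eta^2q$. This proves (9).

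On the first half of each bin, $a-\tilde a$ is nonnegative and nonincreasing. The same holds for $\tilde a-a$ on the second half, read backwards. Apply (9) to all these halves. Let $E$ be the space of vectors that are constant on every resulting piece. It depends only on the occupancies, it contains $\tilde a$ and $a^\circ$, and $\dim E\le C\eta^{-2}B$ by (7).

For $a\in\mathcal C_r$, the projection of $a$ onto $E$ is within $\eta r$ of $a$. By (8), it is also within $Cr$ of $a^\circ$. A ball of radius $Cr$ in $E$ is covered by $(C/\eta)^{\dim E}$ balls of radius $\eta r$. Hence $\exp(C\eta^{-3}B)$ balls of radius $2\eta r$ cover $\mathcal C_r$. Choose a point of $\mathcal C_r$ in each ball that meets it. ∎

The *clustered atoms* are the pairs $(a,4\eta r)$ with $r\in\mathcal R$ and $a\in\mathcal M_r$. They receive equal weights summing to $1$. Together with Lemma 4(ii), this gives
$$\sum_{\text{all }A}w_Ae^{-b\|a-u\|/4}\le2\qquad(u\in\mathbb R^n).\tag{10}$$

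The complete procedure is as follows.

> **Algorithm 1 (Blind decoder).**
>
> **Input:** $\Phi$, $y$ and $\epsilon$.
>
> **Step 1.** For each atom $A=(a,\tau)$, let $\mathbb E_A$ denote the average over all permutations $Z$ of $a$. Compute
> $$L_t(Z,\tau)=\prod_{i\le t}\Psi\big(y_i\langle\varphi_i,Z\rangle/\tau\big),\qquad Q_t^A=\mathbb E_AL_t(Z,\tau),\qquad Q_t=\sum_Aw_AQ_t^A.$$
>
> **Step 2.** For $t_0\le t<m$, compute
> $$\nu_t=\frac1{Q_t}\sum_Aw_A\,\mathbb E_A\Big[\frac{Z}{\sqrt{1+\tau^2}}\,L_t(Z,\tau)\Big].$$
>
> **Output:** $\hat x=\Delta^{-1}\sum_{t=t_0}^{m-1}\nu_t$.

The weights define a working prior on $(Z,\tau)$, and $\nu_t$ is the mean of $Z/\sqrt{1+\tau^2}$ under the corresponding working posterior. The decoder is equivariant and uses no property of the signal.

## IV. Error Analysis

We compare Algorithm 1 with the oracle through their predictions of the next sign. The first lemma converts closeness of predictions into closeness of means. The factor $v$ in its conclusion is what keeps it useful when the oracle's error is small.

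**Lemma 7.** *Let $X$ be a random unit vector with mean $\mu$, and put $v=\|X-\mu\|_{L^2}$. Let $(Z,\tau)$ be a random unit vector and width, and put $\nu=\mathbb E[Z/\sqrt{1+\tau^2}]$. Define functions $\alpha,\beta$ of $\varphi$, with values in $[0,\pi/2]$, by*
$$\sin^2\alpha=p(\varphi):=\mathbb P_X(\langle\varphi,X\rangle\ge0),\qquad\sin^2\beta=q(\varphi):=\mathbb E_{Z,\tau}\Psi(\langle\varphi,Z\rangle/\tau).$$
*With $S=\mathbb E_\varphi\sin^2(\alpha-\beta)$, we have*
$$\|\mu-\nu\|^2\le16\pi S\,(\sqrt2\,v+S).$$

*Proof:* Let $W$ be the event that a standard Gaussian vector $g$ separates two given unit vectors. For every unit vector $e$,
$$\mathbb E[\mathbf 1_W\langle g,e\rangle^2]\le2\,\mathbb P(W).\tag{11}$$
Indeed, $W$ depends only on the polar angle of $g$ in a plane containing the two vectors. The squared radius in that plane has mean $2$ and is independent of the angle. The component of $g$ orthogonal to the plane is centered and independent of both. Decomposing $e$ accordingly gives (11).

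Take $X$ and $(Z,\tau)$ independent. Then $\chi=p(1-q)+q(1-p)$ is the conditional probability, given $\varphi$, that $(X,0)$ and $\bar Z$ are separated in $\mathbb R^{n+1}$. By (11), $\mathbb E[\chi\langle\varphi,e\rangle^2]\le2\mathbb E\chi$. We also have
$$p-q=\sin(\alpha-\beta)\sin(\alpha+\beta),\qquad\chi\le\sin^2(\alpha+\beta)\le2\chi.$$

For a unit vector $u$ one has $\mathbb E[\operatorname{sign}\langle g,u\rangle\,g]=\sqrt{2/\pi}\,u$. Hence $\mu-\nu=\sqrt{2\pi}\,\mathbb E[(p-q)\varphi]$. The Cauchy–Schwarz inequality gives, for every unit $e$,
$$\langle\mu-\nu,e\rangle^2\le2\pi S\cdot2\,\mathbb E[\chi\langle\varphi,e\rangle^2]\le8\pi S\,\mathbb E\chi.$$

Finally, $\sin(\alpha+\beta)\le\sin2\alpha+|\sin(\alpha-\beta)|$, so $\mathbb E\chi\le2\mathbb E\sin^22\alpha+2S$. If $X'$ is an independent copy of $X$, then (4) yields
$$\mathbb E\sin^22\alpha=4\,\mathbb E[p(1-p)]=2\,\mathbb Ed(X,X')\le\mathbb E\|X-X'\|\le\sqrt2\,v.$$
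Combining these inequalities proves the lemma. ∎

For the rest of this section, fix a unit vector $x$, and let $X$, $D_t$ and $\mu_t$ be as in Definition 1. Apply Lemma 7 to the conditional law of $X$ given $D_t$ and to the working posterior at time $t$. Denote the resulting quantities by $p_t,q_t,v_t,S_t$. Note that $\|v_t\|_{L^2}=\rho_t(x)$.

The next result bounds the total discrepancy over the last $\Delta$ measurements. The weights are not normalized, and only their localized sum (10) enters the proof. This is why no logarithm of $m$ appears.

**Proposition 8.** *If the atom $A=(a,\tau)$ covers $x$, then*
$$\Big\|\sum_{t=t_0}^{m-1}S_t\Big\|_{L^2}\le C\Big(m\tau+\log\frac1{w_A}+b\,\rho_{t_1}(x)+1\Big).$$

*Proof:* We repeatedly use the implication
$$\mathbb Ee^U\le2\quad\Longrightarrow\quad\|U_+\|_{L^2}\le2,\tag{12}$$
which follows from $U_+^2\le2e^U$.

Let $P_t$ be the fraction of the permutations of $x$ that are consistent with $D_t$. It is the conditional probability of $y_1,\dots,y_t$ given the rows, and it is positive almost surely. The ratios $P_{t+1}/P_t$ and $Q_{t+1}/Q_t$ are the probabilities that $p_t$ and $q_t$ assign to $y_{t+1}$. Therefore
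$$\mathbb E\Big[\Big(\frac{Q_{t+1}/Q_t}{P_{t+1}/P_t}\Big)^{1/2}\,\Big|\,D_t\Big]=\mathbb E_\varphi\cos(\alpha-\beta)\le e^{-S_t/2}.$$
Put $\Lambda=\log(P_m/P_{t_0})-\log(Q_m/Q_{t_0})$. Iterating the last inequality gives
$$\mathbb E\exp\Big(\tfrac12\Big(\sum_{t=t_0}^{m-1}S_t-\Lambda\Big)\Big)\le1.$$
By (12), it suffices to bound $\|\Lambda_+\|_{L^2}$. Since $Q_m\ge w_AQ_m^A$,
$$\Lambda\le\log\frac1{w_A}+\log\frac{P_m}{Q_m^A}+\log\frac{Q_{t_0}}{P_{t_1}}+\log\frac{P_{t_1}}{P_{t_0}}.$$
Call the last three terms $\Lambda_1,\Lambda_2,\Lambda_3$.

*The term $\Lambda_1$.* Write $X=\Pi x^\downarrow$ with $\Pi$ a uniform permutation, and put $\ell_i=-\log\Psi(y_i\langle\varphi_i,\Pi a\rangle/\tau)$. Given $D_m$, the permutation $\Pi$ is uniform among those for which $\Pi x^\downarrow$ is consistent. Retaining only these permutations in $Q_m^A$ gives
$$Q_m^A\ge P_m\,\mathbb E\big[e^{-\sum_i\ell_i}\mid D_m\big].$$
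By Jensen's inequality, $\Lambda_1\le\mathbb E[\sum_i\ell_i\mid D_m]$. Since $\|\Pi a-X\|\le\tau$, Lemma 2(i) gives $\|(\Lambda_1)_+\|_{L^2}\le C(m\tau+1)$.

*The term $\Lambda_2$.* Consider any atom $A'=(a',\tau')$. By (3), each permutation of $a'$ is at distance at least $\|a'-x^\downarrow\|$ from $X$. Applying Lemma 2(ii) to the $b$ measurements after time $t_1$ gives
$$\mathbb E[Q_{t_0}^{A'}\mid X,D_{t_1}]\le Q_{t_1}^{A'}e^{-b\|a'-x^\downarrow\|/4}.$$
Given the rows, $Q_{t_1}^{A'}$ is a probability distribution on sign sequences, so $\mathbb E[Q_{t_1}^{A'}/P_{t_1}]\le1$. Summing over the atoms and using (10), we get $\mathbb Ee^{\Lambda_2}\le2$. Thus $\|(\Lambda_2)_+\|_{L^2}\le2$.

*The term $\Lambda_3$.* Let $u$ be a unit vector nearest to $\mu_{t_1}$, chosen as a function of $D_{t_1}$. Then $\|X-u\|\le2\|X-\mu_{t_1}\|$. Define
$$Q'=\sum_{j\ge1}2^{-j}\prod_{t_1<i\le t_0}\Psi\Big(\frac{y_i\langle\varphi_i,u\rangle}{j/b}\Big).$$
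Given $D_{t_1}$ and the rows, this is a probability distribution on the next $b$ signs. Hence (12) applies to $\log(Q'P_{t_1}/P_{t_0})=\Lambda_3-\log(1/Q')$.

To bound $\log(1/Q')$, retain only the term with index $J=1+\lfloor b\|X-u\|\rfloor$. Its width $J/b$ is at least $\|X-u\|$. Conditionally on $(X,D_{t_1})$, Lemma 2(i) bounds the $L^2$-norm of $\log(1/Q')$ by $CJ$. Since $\|J\|_{L^2}\le1+2b\rho_{t_1}(x)$, we obtain $\|(\Lambda_3)_+\|_{L^2}\le C(1+b\rho_{t_1}(x))$.

Adding the three bounds completes the proof. ∎

We can now prove the main result. Put
$$\kappa_1(x)=\min_{1\le s\le n}\Big(\frac sm+\sigma_s(x)\Big),\qquad\kappa_2=\frac1{\sqrt m}+\frac{\log n}m.$$

**Theorem 9.** *Let $n\ge2$, $m\ge1$ and $\epsilon\in(0,1/2]$. For every fixed unit vector $x$ measured according to (1), the output of Algorithm 1 satisfies*
$$\|\hat x-x\|_{L^2}\le(1+\epsilon)\,\rho_{\lceil(1-\epsilon)m\rceil}(x)+C\epsilon^{-11}\min\{\kappa_1(x),\kappa_2\}.$$
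*In particular, (2) holds when $n\le e^{\sqrt m}$.*

*Proof:* Write $\kappa=\min\{\kappa_1(x),\kappa_2\}$. Since $\kappa\ge1/m$, the claim is trivial for $m<1/\eta$. Otherwise put $\rho=\rho_{t_1}(x)$. By (5), $\rho\le\rho_{\lceil(1-\epsilon)m\rceil}(x)$.

Lemma 4(i) provides a covering atom with
$$m\tau+\log(1/w_A)\le C\log(34/\eta)\,m\kappa_1(x).$$
Lemmas 5 and 6, together with $|\mathcal R|\le C\log(2m)$, provide one with
$$m\tau+\log(1/w_A)\le16\eta m\rho+C\eta^{-3}m\kappa_2.$$
Let $\bar S$ and $\bar v$ be the averages of $S_t$ and $v_t$ over $t_0\le t<m$. Using the better of the two atoms in Proposition 8, and then (5), gives
$$\Gamma:=\|\bar S\|_{L^2}\le C\epsilon^{-1}\big(\eta\rho+\eta^{-3}\kappa\big).\tag{13}$$

By Lemma 7 and the Cauchy–Schwarz inequality,
$$\frac1\Delta\sum_{t=t_0}^{m-1}\|\nu_t-\mu_t\|\le C\big(\sqrt{\bar S\,\bar v}+\bar S\big).$$
Since $\|\bar v\|_{L^2}\le\rho$, the right side has $L^2$-norm at most $C(\sqrt{\Gamma\rho}+\Gamma)$. Also $\|X-\mu_t\|_{L^2}\le\rho$ for $t\ge t_0$. Therefore
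$$\|\hat x-X\|_{L^2}\le\rho+C\big(\sqrt{\Gamma\rho}+\Gamma\big)\le(1+\epsilon/2)\rho+C\Gamma/\epsilon.$$
Insert (13) and $\eta=c_1\epsilon^3$. For small enough $c_1$, the result is at most $(1+\epsilon)\rho+C\epsilon^{-11}\kappa$. By equivariance, the risk at $x$ equals the risk under $X$. ∎

The error can be far smaller than $s/m$. Suppose that $x$ has $s$ entries equal to $s^{-1/2}$ and that $t\ge48s\log(en/s)$. The number of distinct permutations of $x$ at distance $\sqrt{2j/s}$ from $x$ is at most
$$\binom sj\binom nj\le\exp\big(4\sqrt{js}\log(en/s)\big).$$
An oracle that returns any consistent permutation therefore shows, by (4) and a union bound, that $\rho_t(x)^2\le2\sum_{j\ge1}e^{-\sqrt{tj}}\le C/t$. Now take $\epsilon=1/2$, $m\ge96s\log(en/s)$ and $n\le e^{\sqrt m}$. Algorithm 1 then has error $O(m^{-1/2})$, even when $s$ is proportional to $m$, without being told that the nonzero entries are equal.

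## V. A Matching Lower Bound

We now show that the additive term in (2) is necessary. This remains so if the decoder is told $s$, if the oracle receives only a fixed fraction of the measurements, and if its error is multiplied by any constant.

**Theorem 10.** *For every $K\ge1$ there are $c_K>0$ and $m_K$ with the following property. Let $m\ge m_K$ and $2\le s\le n\le e^{\sqrt m}$. For every decoder $\hat x$ based on $m$ measurements (1), some $s$-sparse unit vector $x$ satisfies*
$$\|\hat x-x\|_{L^2}\ge K\rho_{\lceil m/K\rceil}(x)+c_K\frac{\min\{s,\sqrt m\}}m.$$

*Proof:* Let $\delta\in(0,1]$ be a small number depending only on $K$, and take $m_K=4/\delta^2$. Let $k$ be the largest even integer not exceeding $\min\{s,\delta\sqrt m\}$. Define the unit vector $x^0$ by $x_i^0=\gamma(k+i)$ for $i\le k$ and $x_i^0=0$ otherwise. The normalization gives $\frac12k^{-3/2}\le\gamma\le k^{-3/2}$.

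*The error of the decoder.* Group the first $k$ coordinates into pairs. Rotate each pair in its plane by the angle $\theta_j\omega$, where $\theta_j=\pm1$ and $\omega=k/(32C_0m)$. This produces the $k$-sparse unit vectors
$$x^\theta=\cos\omega\,x^0+\sin\omega\sum_j\theta_ju_j.$$
Here the $u_j$ are orthogonal, $\sum_j\|u_j\|^2=1$ and $\|u_j\|^2\le8/k$. Moreover $\|x^\theta-x^0\|\le\omega$. For uniform $\theta$, Lemma 3 bounds the mean squared error below by $\frac12\sin^2\omega$. Hence some $x=x^\theta$ satisfies
$$\|\hat x-x\|_{L^2}\ge\frac\omega2=\frac{k}{64C_0m}.\tag{14}$$

*The error of the oracle.* Since $k^2\le m$, each coordinate of $x$ differs from that of $x^0$ by at most $\omega\sqrt{8/k}\le\gamma/4$. Thus, for $i,j\le k$,
$$|x_i-x_j|\ge\gamma|i-j|/2,\qquad x_i\ge\gamma k.$$
Put $t=\lceil m/K\rceil$ and $\lambda=t/(8\sqrt{2k})$. A permutation $z$ of $x$ is determined by the positions $j(i)$ of the values $x_i$, $i\le k$, and $\|z-x\|_1\ge\sum_{i\le k}|x_i-x_{j(i)}|$. Summing over the distinct vectors $z$ gives
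$$\sum_ze^{-\lambda\|z-x\|_1}\le\prod_{i\le k}\sum_{j\le n}e^{-\lambda|x_i-x_j|}\le(1+\zeta)^k,$$
where
$$\zeta=2\sum_{l\ge1}e^{-\lambda\gamma l/2}+ne^{-\lambda\gamma k}.$$
We have $\lambda\gamma\ge1/(23K\delta^2)$ and $\lambda\gamma k\ge\sqrt m/(23K\delta)$. As $n\le e^{\sqrt m}$, it follows that $\zeta\to0$ as $\delta\to0$, uniformly in $m,n,s$.

Let the oracle return any permutation $\hat z$ of $x$ consistent with $t$ measurements. By (4), a given $z$ is consistent with probability at most $e^{-t\|z-x\|/4}$. Also $\|z-x\|\ge\|z-x\|_1/\sqrt{2k}$. Splitting the exponent in half and omitting $z=x$, we obtain, for $u\ge0$,
$$\mathbb P\big(\|\hat z-x\|>8u/t\big)\le\min\{1,(e^{k\zeta}-1)e^{-u}\}.$$
Integration gives $\mathbb E\|\hat z-x\|^2\le C(k\zeta+k^2\zeta^2)/t^2$. The same estimate holds at every permutation of $x$. For $\zeta\le1$, therefore,
$$K\rho_t(x)\le CK^2\sqrt\zeta\,k/m.$$
Choose $\delta$ so that this is at most half the right side of (14). Since $k\ge\frac\delta2\min\{s,\sqrt m\}$, the theorem follows. ∎

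## VI. Consequences and an Extension

### A. Bayes-optimal recovery without the prior

For a random unit signal $X$, let $\operatorname{mmse}_t(X)=\mathbb E\|X-\mathbb E[X\mid D_t]\|^2$. This is the least mean squared error available to a decoder that knows the law of $X$.

**Corollary 11.** *Let $n\le e^{\sqrt m}$, and run Algorithm 1 with $\epsilon=\min\{1/2,m^{-1/24}\}$. For every random unit signal $X$ with exchangeable coordinates,*
$$\|\hat x-X\|_{L^2}\le\sqrt{\operatorname{mmse}_{\lceil m-m^{23/24}\rceil}(X)}+Cm^{-1/24}.$$

*Proof:* Given its profile, $X$ is a uniformly random permutation of that profile. Revealing the profile cannot increase the Bayes risk, so $\mathbb E\rho_t(X)^2\le\operatorname{mmse}_t(X)\le1$. Apply Theorem 9 conditionally on $X$ and use Minkowski's inequality. ∎

In particular, let $X$ be a normalized vector of i.i.d. entries and let $m/n\to\alpha>0$. Suppose that the limiting Bayes error exists for sampling ratios near $\alpha$ and is left-continuous at $\alpha$. Then the blind decoder attains it. Such limits are computed for broad classes of priors in [11]. No parametric form of the prior is needed here, and it does not matter whether message passing reaches the limit.

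### B. Simultaneous minimax recovery

For a set $\mathcal X$ of unit vectors, let $M_t(\mathcal X)=\inf_{\hat z}\sup_{x\in\mathcal X}\|\hat z-x\|_{L^2}$, where $\hat z$ uses $t$ measurements and may depend on $\mathcal X$.

**Corollary 12.** *For every permutation-invariant set $\mathcal X$ of unit vectors, Algorithm 1 satisfies*
$$\sup_{x\in\mathcal X}\|\hat x-x\|_{L^2}\le(1+\epsilon)M_{\lceil(1-\epsilon)m\rceil}(\mathcal X)+C\epsilon^{-11}\sup_{x\in\mathcal X}\min\{\kappa_1(x),\kappa_2\}.$$
*For fixed $\epsilon$, the last term is $o(M_m(\mathcal X))$ in each of the following cases:*

*(i) $\mathcal X=\{\|x\|_0\le s\}$, with $s\ge2$, $n/s\to\infty$ and $m\ge s\log(n/s)$.*

*(ii) $\mathcal X=\{\|x\|_1\le\sqrt s\}$, with $4\le s\le m\le n\le e^{\sqrt m}$ and $m\to\infty$.*

*Proof:* The inequality follows from Theorem 9, because $\rho_t(x)\le M_t(\mathcal X)$ for $x\in\mathcal X$. For both cases we use signals $\sqrt{1-\tau^2}\,e_1+\tau u$, where $u$ is a unit vector orthogonal to $e_1$. They lie within $2\tau$ of $e_1$.

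(i) For integers $1\le k<N$, there are at least $(N/(4k))^{k/2}$ subsets of $\{1,\dots,N\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements [23, Lemma 10.12]. Take $k=s-1$ and $N=n-1$, and let $u$ range over their normalized indicator vectors. The resulting signals are $\tau$-separated. With $\tau=cs\log(n/s)/m$, Lemma 3 and Fano's inequality give $M_m(\mathcal X)\ge c\tau$. On the other hand, $\kappa_1\le s/m$ on $\mathcal X$.

(ii) Take $\tau=c(s/m)^{1/3}$ and $k=\lceil8C_0m\tau\rceil$, and let $u$ have $k$ independent entries $\pm k^{-1/2}$ in fixed positions. For small $c$ we have $k\le n-1$ and $1+\tau\sqrt k\le\sqrt s$, so the signals belong to $\mathcal X$. Lemma 3 gives $M_m(\mathcal X)\ge\tau/\sqrt2$, whereas $\kappa_2\le2m^{-1/2}$. ∎

### C. Sign flips of unknown rate

Suppose now that each sign in (1) is flipped independently with probability $f\in[0,1/4]$. We measure error by the angular distance $d$ in (4). Let $\rho_t^f(x)$ be the minimax value of the mean angular error over the permutations of $x$, for randomized decoders that use $t$ measurements and know both $x^\downarrow$ and $f$.

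**Theorem 13.** *For $n\ge2$, $m\ge1$ and $\epsilon\in(0,1/2]$, there is a randomized decoder $\tilde x$, depending only on $n,m,\epsilon$, such that for every fixed unit vector $x$ and every $f\in[0,1/4]$,*
$$\mathbb Ed(\tilde x,x)\le(1+\epsilon)\,\rho^f_{\lceil(1-\epsilon)m\rceil}(x)+C\epsilon^{-11}\min\{\kappa_1(x)\log(2m),\kappa_2\}.$$

*Proof:* Write $\kappa$ for the minimum in the statement and $\rho=\rho^f_{\lceil(1-\epsilon)m\rceil}(x)$. We may again assume $m\ge1/\eta$. The decoder first permutes the columns at random and undoes the permutation at the end. It therefore suffices to treat a uniformly random permutation $X$ of $x$.

*The working prior.* Give $\mathcal N_k$ total weight $2^{-k-1}$ and the clustered atoms total weight $1/2$, spread uniformly in each case, and normalize. Independently, choose a flip rate $f'$ uniformly from $\{1/m,\dots,\lceil m/4\rceil/m\}$. The working model produces a soft sign and flips it with probability $f'$.

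Lemma 5 remains available. Flips can be simulated, so they cannot help a decoder. Under the prior of that lemma, project any unit estimate $\hat z$ onto the ball of radius $2r$ around $x$. The squared error of the projection is at most $4r$ times the Euclidean error of $\hat z$, and hence at most $4\pi r$ times its angular error. Thus $x^\downarrow\notin\mathcal C_r$ implies $\rho\ge r/(16\pi)$. As before, $x^\downarrow\in\mathcal C_r$ for some $r\le m^{-1/2}+32\pi\rho$.

*The prediction error.* Take $f'=\max\{1,\lceil fm\rceil\}/m$. The relative entropy between the two flip distributions is at most $(f-f')^2/(f'(1-f'))\le2/m$. Let $(a,\tau)$ be a covering atom, and let $w$ be the prior weight of $(a,\tau,f')$. Let $H$ be the relative entropy of the true law of $D_m$ with respect to the working law. Convexity, data processing and Lemma 2(i) give
$$H\le\log(1/w)+C_0m\tau+2.$$
Using $|\mathcal N_k|\le(3m)^{2k}$ and Lemmas 4 and 6, we can choose the atom so that
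$$H\le Cm(\eta\rho+\eta^{-3}\kappa).$$
Let $p_t(\varphi)$ and $q_t(\varphi)$ be the true and working probabilities, given $D_t$, that the next sign is $+1$. Put $V_t=\mathbb E_\varphi(p_t-q_t)^2$. The chain rule and Pinsker's inequality give $\sum_{t<m}\mathbb EV_t\le H/2$.

*The decoder.* Choose $t$ uniformly from $\{t_0,\dots,m-1\}$. Let $\tilde x$ be a unit vector maximizing
$$u\mapsto\mathbb E_\varphi\big[(q_t-\tfrac12)\operatorname{sign}\langle\varphi,u\rangle\big].$$
Put $F(u)=\mathbb E[d(u,X)\mid D_t]$ and let $u^*$ minimize $F$. Then $\mathbb EF(u^*)\le\rho$, and
$$\tfrac12-\mathbb E_\varphi\big[(p_t-\tfrac12)\operatorname{sign}\langle\varphi,u\rangle\big]=f+(1-2f)F(u).$$
The choice of $\tilde x$ and the Cauchy–Schwarz inequality imply
$$(1-2f)\big(F(\tilde x)-F(u^*)\big)\le\mathbb E_\varphi\big[(p_t-q_t)(\operatorname{sign}\langle\varphi,u^*\rangle-\operatorname{sign}\langle\varphi,\tilde x\rangle)\big]\le2\sqrt{V_t\,d(\tilde x,u^*)}.$$
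Since $d(\tilde x,u^*)\le F(\tilde x)+F(u^*)$ and $f\le1/4$, it follows that $\sqrt{F(\tilde x)}\le\sqrt{F(u^*)}+4\sqrt{V_t}$. Taking $L^2$-norms and squaring, we find
$$\mathbb Ed(\tilde x,X)\le\big(\sqrt\rho+\sqrt{8H/\Delta}\big)^2\le(1+\epsilon/2)\rho+\frac{CH}{\epsilon^2m}.$$
The bound on $H$, with $c_1$ small enough, completes the proof. ∎

## VII. Summary and Conclusion

We compared blind decoding of Gaussian 1-bit measurements with an oracle that knows every entry of the signal but not its position. Allow a factor $1+\epsilon$ in the error and a fraction $\epsilon$ of the measurements. For $2\le s\le n\le e^{\sqrt m}$ and large $m$, the remaining worst-case price of blindness on $s$-sparse signals then has exact order $\min\{s,\sqrt m\}/m$. One decoder achieves this for all $s$ at once.

Three questions remain. First, our guarantees hold for each fixed signal on average over $\Phi$, and we have not studied guarantees for all signals under one draw of $\Phi$. Second, we have not optimized the dependence on $\epsilon$ or determined how few extra measurements suffice. Third, Algorithm 1 averages over exponentially many candidates. It would be valuable to know whether blindness is equally cheap when both the decoder and the oracle must run in polynomial time.
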